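\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\rh}{\widehat{\rho}}
\newcommand{\nbr}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Nonlinear Component Analysis in Nearly Linear Time\\ with Multilevel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel PCA on $n$ samples estimates the population eigenvalues and eigenfunctions to accuracy $n^{-1/2}$, but it reads $n^2$ kernel values. Doubly stochastic gradients reach this accuracy with little memory and still take quadratic time. For a general bounded kernel, Nystr\"om methods lower the cost to $\Otil(n^{3/2})$.

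We show that $\Otil(n)$ kernel evaluations suffice, for every bounded kernel and every data distribution. The algorithm reads only the Gram entries $k(x_a,x_t)$ with $at=O(n\log n)$. From them it recovers the whole spectrum and the eigenfunctions at the rate $\Otil(n^{-1/2})$. Any fixed number of leading components can be computed in $\Otil(n)$ time, with no eigengap and no warm start. Equivalently, all eigenvalues of an $N\times N$ positive semidefinite matrix with bounded entries can be found to within $\eps N$ from $\Otil(\eps^{-2})$ entries. This answers the positive semidefinite case of a question of Bhattacharjee, Dexter, Drineas, Musco and Ray. We prove a lower bound that matches up to logarithmic factors at every scale of the spectrum, and extend the method to kernel SVD and kernel CCA.
\end{abstract}

\section{Introduction}

Kernel principal component analysis (KPCA)~\cite{SSM98} on $n$ samples has statistical error of order $n^{-1/2}$~\cite{RBD10}, and it needs the $n^2$ entries of the Gram matrix. Scaling it up means cutting the second number without raising the first.

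Xie, Liang and Song~\cite{XLS15} approached this problem with doubly stochastic gradients, which sample a data point and a random feature at each step. After $n$ steps their estimate has squared pointwise error $\Otil(1/n)$ and occupies $O(n)$ memory. Their guarantee assumes a good initialization, a constant eigengap and well conditioned iterates. More importantly, step $t$ evaluates all $t$ features drawn so far, so the total work is still quadratic. Later analyses of random features and of the Nystr\"om method brought the worst case cost down to $\Otil(n^{3/2})$~\cite{MM17,UMMA18,SSRR20}. These methods describe every sample by about $\sqrt n$ numbers, because a coarser description can bias the eigenvalues by more than the statistical error.

This paper shows that most samples need only a very coarse description. We compare the $t$-th sample with just the first $\Otil(n/t)$ samples, and combine the resulting descriptions in a multilevel Monte Carlo estimate of the covariance operator. The usual multilevel analysis does not show that this works: it bounds the error in operator norm only by $\Otil(n^{-1/4})$. Our main observation is that this error barely moves the spectrum. Up to $\Otil(n^{-1/2})$, the estimate equals $XX^*$ and the true integral operator equals $X^*X$, for one and the same operator $X$.

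The results are as follows, with $\eps\approx n^{-1/2}$ the target accuracy.
\begin{itemize}
\item {\bf Optimal number of kernel evaluations.} With $\Otil(\eps^{-2})$ evaluations, fixed in advance, we obtain all eigenvalues to within $\eps$ and an approximate eigendecomposition with error $\eps$ in operator norm (Theorem~\ref{thm:main}).
\item {\bf Nearly linear time.} The top $r$ components can be computed with $r^{O(1)}\Otil(\eps^{-2})$ arithmetic operations. The bound does not depend on any eigengap (Theorem~\ref{thm:time}).
\item {\bf Matching lower bound.} Estimating even the top eigenvalue takes $\Omega(\eps^{-2})$ evaluations. This remains true when that eigenvalue is small and far fewer than $\eps^{-2}$ samples would suffice (Theorem~\ref{thm:lower}).
\item {\bf Other component analyses.} The same estimate solves kernel SVD and regularized kernel CCA. For CCA the number of evaluations is optimal in both the accuracy and the regularization, up to logarithmic factors (Theorem~\ref{thm:cca}).
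\end{itemize}

\begin{table}[t]
\centering
\caption{Kernel or feature evaluations used to reach accuracy $n^{-1/2}$ for a general bounded kernel. Logarithmic factors are omitted. Section~\ref{sec:related} describes the error measures.}
\label{tab:compare}
\begin{tabular}{l|c}
\hline\hline
Method & Evaluations\\ \hline
Batch KPCA, or a random principal submatrix~\cite{RBD10,BDDMR23,SW25} & $n^2$\\
Doubly stochastic gradients~\cite{XLS15} & $n^2$\\
Nystr\"om approximation~\cite{MM17,SSRR20}, random features~\cite{UMMA18} & $n^{3/2}$\\
This paper (upper and lower bound) & $n$\\
\hline\hline
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

Random features~\cite{RR07} were applied to component analysis in~\cite{LSSGS14}. The doubly stochastic method of~\cite{Dai14} was adapted to it in~\cite{XLS15}. Ullah et al.~\cite{UMMA18} showed that $\Otil(\sqrt n)$ random features give excess reconstruction error $O(n^{-1/2})$. The Nystr\"om method~\cite{WS01} with $\Otil(\sqrt n)$ landmarks approximates the normalized Gram matrix to within $n^{-1/2}$ in operator norm~\cite{MM17}, and~\cite{SSRR20} studies its reconstruction error in KPCA. Fewer landmarks suffice if the eigenvalues decay quickly. We assume no decay. Oja's algorithm is now known to converge globally~\cite{AL17}, but in kernel form its $t$-th step costs $t$ evaluations. Sketching methods~\cite{MW17,Ahle20} are fast for particular kernels, and they rely on the formula of the kernel.

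The same problem has been studied as a question about sublinear algorithms. For a positive semidefinite $N\times N$ matrix with bounded entries, a random principal submatrix with $O(\eps^{-4})$ entries gives all eigenvalues to within $\eps N$~\cite{BDDMR23}. Swartworth and Woodruff~\cite{SW25} obtained $\Otil(\eps^{-4})$ for all symmetric matrices with bounded entries. In the positive semidefinite case, applying~\cite{MM17} to the submatrix gives $\Otil(\eps^{-3})$, which is the best earlier bound we know of. The known lower bound is $\Omega(\eps^{-2})$. Bhattacharjee et al.~\cite{BDDMR23} asked whether $\Otil(\eps^{-2})$ entries suffice, and noted that this was open even for positive semidefinite matrices. Table~\ref{tab:compare} summarizes the comparison.

Several of our tools are borrowed. The telescoping estimate is the multilevel Monte Carlo method of Heinrich and Giles~\cite{Hei01,Gil08}, which has been used for covariances of smooth random fields in~\cite{HHKS21}. The bound on what landmarks miss follows the standard Nystr\"om analysis~\cite{RCR15}. The fast eigensolver builds on shift-and-invert iteration with variance reduction~\cite{JZ13,Garber16} and on deflation~\cite{AL16}. Hard instances made of hidden clusters appear in~\cite{CMS15,FWY19}. The new ingredients are the factorization in Lemma~\ref{lem:factor} and the stochastic solver in Lemma~\ref{lem:solver}, which updates one level at a time.

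\section{Preliminaries}

\subsection{Kernels and covariance operators}

Let $k$ be a measurable positive semidefinite kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\Fcal$. Let $\PP$ be the data distribution and $\phi(x)=k(x,\cdot)$. We write $u\otimes v$ for the operator $f\mapsto\inner{v}{f}u$, and $\nbr{\cdot}$ for Hilbert space norms and operator norms. A scalar added to an operator stands for that multiple of the identity.

Define $S:\Fcal\to L^2(\PP)$ by $(Sf)(x)=\inner{f}{\phi(x)}$. The covariance operator and the integral operator are
\[
A=S^*S=\EE[\phi(x)\otimes\phi(x)],\qquad L=SS^*,\qquad (Lg)(x)=\EE_{x'}[k(x,x')g(x')].
\]
They have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, whose sum is at most one. Finite lists of eigenvalues are padded with zeros.

\subsection{Kernel PCA}

The task is to estimate the $\lambda_i$ and their eigenfunctions from independent samples $x_1,x_2,\dots$ of $\PP$. We identify a list of $r$ functions with the linear map from $\RR^r$ that forms their combinations. Let $\Pi^A_b$ and $\Pi^L_b$ be the spectral projections of $A$ and $L$ for the interval $[0,b]$. A list $H$ is a good estimate of leading eigenfunctions if $H^*H$ is close to $I$ and $\Pi^A_bH$ is small. This criterion makes sense without an eigengap.

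\subsection{Landmark approximation}\label{sec:landmark}

We use the first $m$ samples as landmarks, and add the identity to their Gram matrix $K_m$. To give this a geometric meaning, embed $\Fcal$ in $\Hcal=\Fcal\oplus\RR^m$, extend $S$ and $A$ by zero, and put $\psi_a=(\phi(x_a),e_a)$ for $a\le m$. The $\psi_a$ have Gram matrix $K_m+I$, and $\inner{\psi_a}{\phi(x)}=k(x_a,x)$.

Let $\Vcal$ be the span of the $\psi_a$, identified with $\RR^m$ through its Gram--Schmidt basis. If $K_m+I=TT^\top$ is the Cholesky factorization, the projection of $\phi(x)$ on $\Vcal$ has coordinates
\[
c(x)=T^{-1}\big(k(x_1,x),\dots,k(x_m,x)\big)^\top .
\]
Since $T$ is lower triangular, the first $a$ coordinates of $c(x)$ need only $a$ kernel evaluations.

\section{Algorithm}

\subsection{Single-level estimate}

The Nystr\"om method diagonalizes the average of $c(x_t)c(x_t)^\top$ over all samples. Its eigenvalues have bias $\Otil(1/m)$ and sampling error $\Otil(n^{-1/2})$. Accuracy $\eps$ therefore calls for $m\approx\eps^{-1}$ and $n\approx\eps^{-2}$, which costs $\eps^{-3}$ evaluations.

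\subsection{Multilevel estimate}

The late coordinates of $c(x)$ are expensive, but they have small variance in every direction. We therefore average them over fewer samples. For $\eps\in(0,1/4]$ and $\delta\in(0,1/2]$, set
\[
J=\lfloor\log_2(1/\eps)\rfloor,\qquad
\eps_0=\frac{\eps}{J+1},\qquad
\ell=\Big\lceil\ln\frac{128(J+1)}{\eps\delta}\Big\rceil .
\]
Let $n$ be the least multiple of $2^J$ that is at least $3\ell/\eps_0^2$. Level $j\in\{0,\dots,J\}$ has
\[
m_j=48\ell\,2^j\ \text{ landmarks}\qquad\text{and}\qquad n_j=n2^{-j}\ \text{ samples}.
\]
Put $m=m_J$, and note that $m\le n$. The level $j(a)$ of a coordinate $a\le m$ is the least $j$ with $a\le m_j$.

\medskip\noindent
\begin{minipage}{\textwidth}
\hrule\smallskip
{\bf Algorithm 1: Multilevel-KPCA$(\eps,\delta)$}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Store $x_1,\dots,x_m$ and factor $K_m+I=TT^\top$.
\item For $t=1,\dots,n$, compute the coordinates $c_a(x_t)$ for which $t\le n_{j(a)}$.
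\item For $a,b\le m$ and $j=j(\max\{a,b\})$, set $M_{ab}=n_j^{-1}\sum_{t\le n_j}c_a(x_t)c_b(x_t)$.
\item Return the eigenvalues $\lh_1\ge\lh_2\ge\cdots$ of $M$ and orthonormal eigenvectors $u_1,u_2,\dots$. Replace negative eigenvalues by zero, and put $\lh_i=0$ for $i>m$.
\end{enumerate}
\smallskip\hrule
\end{minipage}
\medskip

Each eigenpair with $\lh_i>0$ gives two estimates of an eigenfunction:
\begin{equation}\label{eq:outputs}
g_i(x)=\frac{u_i^\top c(x)}{\lh_i^{1/2}},\qquad
h_i(x)=\sum_{t\le n}\alpha_{it}k(x_t,x),\qquad
\alpha_{it}=\frac1{\lh_i}\sum_{a:\,t\le n_{j(a)}}\frac{u_{ia}c_a(x_t)}{n_{j(a)}} .
\end{equation}
The function $g_i$ is accurate in $L^2(\PP)$ and involves only the $m=\Otil(\sqrt n)$ landmarks. It is obtained in one pass that stores the landmarks and $O(m^2)=\Otil(n)$ numbers. The function $h_i$ is accurate in $\Fcal$, and hence uniformly in $x$. It involves all the samples, but its coefficients need no further kernel values.

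\section{Analysis}

We state the guarantees and outline their proofs here. The appendix contains the complete arguments.

\subsection{Notations}

Let $\mu_j=2^{-j}$, so that $\mu_{J+1}<\eps\le\mu_J$. Let $P_j$ be the orthogonal projection of $\Hcal$ on the span of $\psi_1,\dots,\psi_{m_j}$. Put $P_{-1}=0$, $P=P_J$ and $Q_j=P_j-P_{j-1}$. Let $A_j=n_j^{-1}\sum_{t\le n_j}\phi(x_t)\otimes\phi(x_t)$. In these terms the algorithm computes
\begin{equation}\label{eq:ops}
M=\sum_{j=0}^J\big(P_jA_jP_j-P_{j-1}A_jP_{j-1}\big),\qquad
g_i=\frac{Su_i}{\lh_i^{1/2}},\qquad
h_i=\frac{\widetilde Au_i}{\lh_i},\qquad\text{where }
\widetilde A=\sum_{j=0}^JA_jQ_j .
\end{equation}
Write $G_r=(g_1,\dots,g_r)$ and $H_r=(h_1,\dots,h_r)$. The letter $C$ denotes absolute constants, and $\Otil$ hides powers of $\log(1/(\eps\delta))$.

\subsection{Conditions and assumptions}

The only assumptions are that $k(x,x)\le1$ and that the samples are independent draws from $\PP$. An algorithm may access the samples only by evaluating $k$ on pairs of them. Running time counts operations on real numbers, and a kernel evaluation counts as one operation.

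\subsection{Accuracy of the multilevel estimate}

\begin{theorem}\label{thm:main}
Algorithm~1 uses $n=O(\eps^{-2}\ell^3)$ samples and $O(n\ell^2)$ kernel values $k(x_a,x_t)$, all with $at\le96\ell n$. With probability at least $1-\delta$ the following statements hold.
\begin{enumerate}
\item[(a)] $|\lh_i-\lambda_i|\le C\eps$ for every $i\ge1$.
\item[(b)] For every $r$ with $\lh_r\ge120\eps$ and every $0\le b<\lh_r$,
\[
\nbr{H_r^*H_r-I},\ \nbr{G_r^*G_r-I}\le\frac{C\eps}{\lh_r},
\qquad
\nbr{\Pi_b^AH_r},\ \nbr{\Pi_b^LG_r}\le\frac{C\eps}{\lh_r-b}.
\]
Here $H_r$ is measured in $\Fcal$ and $G_r$ in $L^2(\PP)$.
\item[(c)] $\big\|A-\sum_{i:\,\lh_i\ge120\eps}\lh_i\,h_i\otimes h_i\big\|\le C\eps$.
\end{enumerate}
\end{theorem}

When there is an eigengap, we obtain a guarantee of the kind proved in~\cite{XLS15}, now uniformly in $x$.

\begin{corollary}\label{cor:gap}
Suppose that $\Delta=\lambda_r-\lambda_{r+1}$ exceeds a large enough constant times $\eps$. On the event of Theorem~\ref{thm:main}, for every unit vector $v$ in the top $r$ eigenspace of $A$ there is an $h$ in the span of $H_r$ with
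\[
\sup_x|v(x)-h(x)|^2\le\nbr{v-h}^2\le\frac{C\eps^2}{\Delta^2}=\Otil\Big(\frac1{n\Delta^2}\Big).
\]
\end{corollary}

\begin{proof}
Take $b=\lambda_{r+1}$. By (a), $\lh_r-b\ge\Delta/2$. By (b), $H_r^*H_r\succeq I/2$ and $\nbr{\Pi_b^AH_r}\le C\eps/\Delta$. So the two subspaces both have dimension $r$, and the sine of their largest principal angle is at most $C\eps/\Delta$.
\end{proof}

\noindent{\bf Proof sketch of Theorem~\ref{thm:main}.}
Probability enters only through the following lemma.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, for all $0\le j\le J$,
\begin{equation}\label{eq:event}
\nbr{S(I-P_j)}^2\le\mu_{j+1},\qquad
\nbr{(A+\mu_j)^{-1/2}(A_j-A)(A+\mu_j)^{-1/2}}\le\eps_0/\mu_j .
\end{equation}
\end{lemma}

The level $j$ part of $M-PAP$ is then at most about $\eps_0/\sqrt{\mu_j}$, which is nearly $\sqrt\eps$ at the last level. Up to $O(\eps_0)$, however, it has the form $F_jS+(F_jS)^*$, where $F_j$ maps into the range of $Q_j$. On that range $S$ has norm at most $\sqrt{\mu_j}$. So the product in the other order, $SF_j$, has norm $O(\eps_0)$. The next lemma uses this asymmetry.

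\begin{lemma}\label{lem:factor}
Assume \eqref{eq:event}. There is an operator $F:L^2(\PP)\to\Vcal$ such that $X=PS^*+F$ satisfies
\[
\nbr{M-XX^*}\le15\eps,\qquad \nbr{L-X^*X}\le8\eps,\qquad \nbr{\widetilde A-S^*X^*}\le2\eps .
\]
Moreover $\nbr{F}^2\le4\eps$ and $\nbr{F^*X}\le6\eps$.
\end{lemma}

The operators $XX^*$ and $X^*X$ have the same nonzero eigenvalues, which gives (a). The map $X^*$ carries eigenvectors of $M$ to approximate eigenfunctions of $L$, and $S^*X^*\approx\widetilde A$ carries them to approximate eigenfunctions of $A$. This leads to (b) and (c).

\subsection{Running time}

With dense linear algebra, Algorithm~1 takes $\Otil(\eps^{-3})$ operations. The leading components can be found without forming $T$ or $M$.

\begin{theorem}\label{thm:time}
For every $r$, there is a randomized algorithm that reads the same kernel values as Algorithm~1, runs in expected time $r^{O(1)}\Otil(\eps^{-2})$, and returns $\lh_i,g_i,h_i$ for $i\le r$. With probability at least $1-2\delta$, these satisfy parts (a) and (b) of Theorem~\ref{thm:main} for all indices up to $r$, and hence also Corollary~\ref{cor:gap}.
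\end{theorem}

\noindent{\bf Proof sketch.}
One product with $M$ costs $\Otil(\eps^{-2})$, so we can afford only a polylogarithmic number of them for each component. Shift-and-invert iteration reduces the problem to that many linear systems, but these may have condition number about $1/\eps$. We solve them by stochastic gradients. A step chooses level $j$ with probability proportional to $4^{-j}$, and updates only that level, using a mini-batch that costs $\Otil(4^j)$. The expected cost of a step is thus polylogarithmic. Rare updates suffice for the late levels because the slowly converging directions have little mass there.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge1$ be an integer and $\eps\le1/(12d)$. Consider an algorithm that has unlimited samples and makes at most $q$ kernel evaluations, possibly randomized and adaptive. Suppose it estimates $\lambda_1$ to within $\eps$ with probability at least $2/3$ whenever $k(x,x)\le1$ and $\lambda_1\le1/d$. Then $q\ge10^{-3}\eps^{-2}$.
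\end{theorem}

For $d=1$ this is the familiar cost of estimating a mean. For large $d$, only $\Otil(1/(d\eps^2))$ samples are needed, by Lemma~\ref{lem:bernstein} with $\mu=1/d$. The theorem shows that the number of evaluations does not fall with them.

\medskip
\noindent{\bf Proof sketch.}
We hide the signal in one of $d$ clusters. Locating the cluster of a sample costs about $d$ evaluations, and only a $1/d$ fraction of the located samples are informative. About $1/(d\eps)^2$ informative samples are needed.

\section{Extensions}

\subsection{Fixed datasets and positive semidefinite matrices}

Let $K$ be an $N\times N$ positive semidefinite matrix with $K_{ii}\le1$. Take $\PP$ uniform on $\{1,\dots,N\}$ and $k(i,i')=K_{ii'}$, so that $L=K/N$. Theorem~\ref{thm:main} gives all eigenvalues of $K$ to within $\eps N$ from $\Otil(\eps^{-2})$ nonadaptive queries. For an arbitrary positive semidefinite $K$, take $\PP(i)=K_{ii}/\tr K$ and $k(i,i')=K_{ii'}/\sqrt{K_{ii}K_{i'i'}}$. The error is then $\eps\tr K$, at the extra cost of reading the diagonal.

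For the Gram matrix of a dataset, choose $\eps=1/(\sqrt N\log N)$. For fixed $r$ and a fixed eigengap, the top eigenvalues and eigenspace of \emph{exact batch KPCA} are reproduced to within $o(N^{-1/2})$ in time $\Otil(N)$. So the speedup does not even change the leading constant of the statistical error.

\subsection{Random feature representation}

Suppose $k(x,x')=\EE_\omega[\varphi_\omega(x)\varphi_\omega(x')]$ with $|\varphi_\omega|\le\varphi_0$. As in~\cite{Dai14,XLS15}, replace $k(x_t,\cdot)$ in \eqref{eq:outputs} by $\varphi_{\omega_t}(x_t)\varphi_{\omega_t}(\cdot)$ with independent $\omega_t$. The model then consists of coefficients and random seeds, and contains no data points. By \eqref{eq:diag} in the appendix,
\[
\Big(\sum_t\alpha_{it}^2\Big)^{1/2}
\le\frac1{\lh_i}\sum_j\sqrt{\frac{\inner{Q_ju_i}{A_jQ_ju_i}}{n_j}}
\le\frac1{\lh_i}\sqrt{\frac{3(J+1)}n}\le\frac{\eps}{\lh_i\sqrt\ell}.
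\]
By Hoeffding's inequality, at any fixed $x$ the replacement changes $h_i(x)$ by at most $2\varphi_0^2\eps/\lh_i$ with probability at least $1-\delta$.

\subsection{Kernel SVD and kernel CCA}

Suppose each sample has two views, with kernels $k_1,k_2$ scaled so that $k_v(x,x)\le1/2$. Let $S_v:\Fcal_v\to L^2(\PP)$ be the corresponding maps, where $\PP$ is the joint distribution, and let $A_{vw}=S_v^*S_w$. Kernel SVD asks for the singular values $\sigma_i(A_{12})$. Kernel CCA with regularization $\gamma\in(0,1]$~\cite{FBG07} asks for the solutions of
\begin{equation}\label{eq:cca}
A_{12}f_2=\rho(A_{11}+\gamma)f_1,\qquad A_{21}f_1=\rho(A_{22}+\gamma)f_2,\qquad \inner{f_v}{(A_{vv}+\gamma)f_v}=1 .
\end{equation}
The correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $(A_{11}+\gamma)^{-1/2}A_{12}(A_{22}+\gamma)^{-1/2}$. The functions $S_vf_v$ are the canonical variates.

Double $\ell$, and use $m_j=96\ell\,2^j$ landmarks in each view. Concatenate the coordinates of the two views level by level, and form $M$ as before. Let $M_{vw}$ be its blocks, and let $\rh_i$ be the correlations obtained from \eqref{eq:cca} with $M_{vw}$ in place of $A_{vw}$.

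\begin{theorem}\label{thm:cca}
This estimate uses $\Otil(\eps^{-2})$ kernel evaluations. With probability at least $1-\delta$, for all $i$ and all $\gamma\in[30\eps,1]$,
\[
|\sigma_i(M_{12})^2-\sigma_i(A_{12})^2|\le C\eps,\qquad |\rh_i^{\,2}-\rho_i^2|\le C\eps/\gamma .
\]
Moreover, let $(\rh,u_1,u_2)$ solve the estimated problem and let $0<\Delta\le\rh^{\,2}$. Then $\nbr{S_vu_v}\ge\rh-C\eps/(\gamma\rh)$, and $S_vu_v$ is within $C\eps/(\gamma\rh^{\,2}\Delta)$ in $L^2(\PP)$ of the span of the canonical variates of view $v$ with $|\rho^2-\rh^{\,2}|<\Delta$.
\end{theorem}

Thus $\Otil(\gamma^{-2}\xi^{-2})$ evaluations give all squared correlations to within $\xi$. This is optimal up to logarithmic factors for $\xi$ below a small constant. Indeed, for identical views $\rho_1=\lambda_1/(\lambda_1+\gamma)$. Accuracy $\xi$ then determines any $\lambda_1\asymp\gamma$ to within $C\gamma\xi$, and the instances in the proof of Theorem~\ref{thm:lower} apply with $d=\lfloor1/\gamma\rfloor$.

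\section{Conclusions}

For every bounded kernel, a polylogarithmic number of kernel evaluations per sample gives the statistical accuracy of batch KPCA, and the leading components can be computed in nearly linear time. We have not optimized the logarithmic factors or the dependence on $r$, and we report no experiments. Our bounds for the \emph{whole} spectrum and for CCA concern kernel evaluations. Whether their running time can also be made nearly linear remains open.

\newpage
\begin{center}{\Large Appendix}\end{center}
\appendix

Section~\ref{app:conc} proves the concentration bounds and Section~\ref{app:main} proves Theorem~\ref{thm:main}. Sections~\ref{app:time}, \ref{app:lower} and~\ref{app:cca} prove Theorems~\ref{thm:time}, \ref{thm:lower} and~\ref{thm:cca}.

\section{Concentration}\label{app:conc}

We use the intrinsic dimension Bernstein inequality~\cite[Theorem 7.7.1]{Tro15}. Let $Y_t$ be independent, centered and self-adjoint, with $\nbr{Y_t}\le R$ and $\sum_t\EE Y_t^2\preceq V$. Put $v=\nbr V$. Then for $z\ge\sqrt v+R/3$,
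\[
\Pr\Big(\big\|\textstyle\sum_tY_t\big\|>z\Big)\le\dfrac{8\tr V}{v}\exp\Big(-\dfrac{z^2/2}{v+Rz/3}\Big).
\]
The bound does not involve the dimension, and it passes to Hilbert--Schmidt operators by finite dimensional approximation~\cite{Min17}.

\begin{lemma}\label{lem:bernstein}
Let $\widehat A$ be the empirical covariance of $s$ samples, and let $\mu,\tau\in(0,1]$. Then
\[
\Pr\Big(\nbr{(A+\mu)^{-1/2}(\widehat A-A)(A+\mu)^{-1/2}}>\tau\Big)\le\frac{16}{\mu}\exp\Big(-\frac{3s\mu\tau^2}8\Big).
\]
\end{lemma}

\begin{proof}
We may assume $s\mu\tau^2\ge4$, since otherwise the bound exceeds one. Let $y_t=(A+\mu)^{-1/2}\phi(x_t)$ and $Y_t=y_t\otimes y_t-A(A+\mu)^{-1}$. Then $\nbr{Y_t}\le1/\mu$ and $\EE Y_t^2\preceq\mu^{-1}A(A+\mu)^{-1}$. Obtain $V$ by raising the top eigenvalue of $A(A+\mu)^{-1}$ to one and multiplying by $s/\mu$. Then $v=s/\mu$ and $\tr V/v\le1+1/\mu\le2/\mu$. Apply the inequality with $z=s\tau$.
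\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
For each $j$, apply Lemma~\ref{lem:bernstein} with $(s,\mu,\tau)=(n_j,\mu_j,\eps_0/\mu_j)$ and with $(s,\mu,\tau)=(m_j,\mu_j/4,1/2)$. In both cases $s\mu\tau^2\ge3\ell$ and $\mu\ge\eps/4$. The total failure probability is at most $2(J+1)(64/\eps)e^{-\ell}\le\delta$. The first application is the second bound in \eqref{eq:event}.

For the other bound, let $\Phi=(\phi(x_1),\dots,\phi(x_{m_j}))$, $\widehat A=\Phi\Phi^*/m_j$ and $\mu=\mu_j/4$. The compression of $I-P_j$ to $\Fcal$ is
\[
I-\Phi(\Phi^*\Phi+I)^{-1}\Phi^*=(I+m_j\widehat A)^{-1}.
\]
Since $m_j\ge1/\mu$, the second application gives $I+m_j\widehat A\succeq(\widehat A+\mu)/\mu\succeq(A+\mu)/(2\mu)$. Hence
$S(I-P_j)S^*\preceq2\mu S(A+\mu)^{-1}S^*\preceq2\mu=\mu_{j+1}$.
\end{proof}

Sections~\ref{app:main} and~\ref{app:time} assume \eqref{eq:event} and use nothing else about the samples. In particular, the levels and the landmarks need not be independent.

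\section{Multilevel Estimate}\label{app:main}

\subsection{The factorization}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Write $D_j=A_j-A$ and $\bar P_j=I-P_{j-1}$. By \eqref{eq:event}, and by $\nbr A\le1$ when $j=0$, we have $\nbr{S\bar P_j}^2\le\mu_j$. Therefore $\nbr{(A+\mu_j)^{1/2}\bar P_j}^2\le2\mu_j$. Since $Q_j=Q_j\bar P_j$, the second bound in \eqref{eq:event} yields
\begin{equation}\label{eq:diag}
\nbr{\bar P_jD_j\bar P_j}\le2\eps_0,\qquad
\nbr{Q_jD_j(A+\mu_j)^{-1/2}}\le\eps_0\sqrt{2/\mu_j},\qquad
\nbr{Q_jA_jQ_j}\le3\mu_j .
\end{equation}
The sum defining $M$ telescopes to $PAP$ when every $A_j$ is replaced by $A$. The remaining terms are
\[
P_jD_jP_j-P_{j-1}D_jP_{j-1}=Q_jD_j+D_jQ_j-Q_jD_j\bar P_j-\bar P_{j+1}D_jQ_j .
\]
The last two terms have norm at most $2\eps_0$ each. With $E=\sum_jQ_jD_j$, and recalling that $(J+1)\eps_0=\eps$, we get
\begin{equation}\label{eq:E}
\nbr{M-PAP-E-E^*}\le4\eps,\qquad \widetilde A=AP+E^* .
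\end{equation}

Define
\[
F_j=Q_jD_j(A+\mu_j)^{-1}S^*,\qquad F=\sum_jF_j .
\]
Since $\nbr{(A+\mu_j)^{-1/2}S^*}\le1$, \eqref{eq:diag} gives $\nbr{F_j}\le\eps_0\sqrt{2/\mu_j}$. We draw three consequences.
\begin{itemize}
\item The $F_j$ have orthogonal ranges, so $\nbr F^2\le\sum_j2\eps_0^2/\mu_j\le4\eps_0^2/\mu_J\le4\eps$.
\item We have $\nbr{SF_j}\le\nbr{SQ_j}\nbr{F_j}\le\sqrt2\eps_0$, so $\nbr{SF}\le\sqrt2\eps$.
\item The operator $Q_jD_j-F_jS=\mu_jQ_jD_j(A+\mu_j)^{-1}$ has norm at most $\sqrt2\eps_0$, so $\nbr{E-FS}\le\sqrt2\eps$. Since $\nbr{S(I-P)}\le\sqrt\eps$, also $\nbr{E-FSP}\le(\sqrt2+2)\eps$.
\end{itemize}
Now expand, using $PF=F$:
\begin{align*}
XX^*&=PAP+FSP+(FSP)^*+FF^*, & S^*X^*&=AP+(FS)^*,\\
X^*X&=SPS^*+SF+(SF)^*+F^*F, & F^*X&=(SF)^*+F^*F .
\end{align*}
With \eqref{eq:E}, this gives $\nbr{M-XX^*}\le(4+2(\sqrt2+2)+4)\eps\le15\eps$ and $\nbr{\widetilde A-S^*X^*}\le\sqrt2\eps$. Since $\nbr{L-SPS^*}\le\eps$, it also gives $\nbr{L-X^*X}\le(1+2\sqrt2+4)\eps\le8\eps$. Finally $\nbr{F^*X}\le(\sqrt2+4)\eps$.
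\end{proof}

\subsection{Eigenfunctions}

The next lemma allows approximate eigenvectors, as needed for Theorem~\ref{thm:time}.

\begin{lemma}\label{lem:vectors}
Let $\eta=30\eps$. Let $U:\RR^r\to\Vcal$ be an isometry, and let $\Lambda$ be diagonal with least entry $a\ge4\eta$. Suppose $\nbr{MU-U\Lambda}\le15\eps$. Put $G=SU\Lambda^{-1/2}$ and $H=\widetilde AU\Lambda^{-1}$. Then for $0\le b<a$,
\[
\nbr{G^*G-I},\ \nbr{H^*H-I}\le\frac{7\eta}a,\qquad
\nbr{\Pi^L_bG},\ \nbr{\Pi^A_bH}\le\frac{5\eta}{a-b}.
\]
If $(\Lambda,U)$ consists of all exact eigenpairs of $M$ with eigenvalue at least $4\eta$, then $\nbr{A-H\Lambda H^*}\le12\eta$.
\end{lemma}

\begin{proof}
All bounds in Lemma~\ref{lem:factor} are at most $\eta$, and $XX^*U=U\Lambda+R$ with $\nbr R\le\eta$. Put $W=X^*U\Lambda^{-1/2}$. Then
\begin{equation}\label{eq:W}
W^*W=I+\Lambda^{-1/2}U^*R\Lambda^{-1/2},\qquad
XW\Lambda^{-1/2}=U+R\Lambda^{-1},\qquad
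X^*XW=W\Lambda+X^*R\Lambda^{-1/2}.
\end{equation}
In particular $\nbr{W^*W-I}\le\eta/a$ and $\nbr W^2\le5/4$.

Let $\Pi=\Pi_b^L$. We have $\nbr{\Pi X^*}^2\le b+\eta\le5a/4$, so the third identity in \eqref{eq:W} gives
\[
\nbr{\Pi(LW-W\Lambda)}\le\eta\nbr W+\eta\nbr{\Pi X^*}/\sqrt a\le3\eta .
\]
Hence $a\nbr{\Pi W}\le\nbr{\Pi W\Lambda}\le b\nbr{\Pi W}+3\eta$, that is,
\begin{equation}\label{eq:PiW}
\nbr{\Pi W}\le3\eta/(a-b).
\end{equation}

\emph{The functions $G$.} Since $X^*U=SU+F^*U$, the second identity in \eqref{eq:W} gives
\[
W-G=F^*U\Lambda^{-1/2}=F^*XW\Lambda^{-1}-F^*R\Lambda^{-3/2}.
\]
So $\nbr{W-G}\le\nbr W\eta/a+(\eta/a)^{3/2}\le2\eta/a$. Both claims about $G$ follow from the bounds on $W$.

\emph{The functions $H$.} Put $Y=S^*W\Lambda^{-1/2}$. By Lemma~\ref{lem:factor}, $H=Y+R'\Lambda^{-1}$ with $\nbr{R'}\le\eta$. The matrix $Y^*Y=\Lambda^{-1/2}W^*LW\Lambda^{-1/2}$ is within $5\eta/(4a)$ of $(U+R\Lambda^{-1})^*(U+R\Lambda^{-1})$. Therefore $\nbr{Y^*Y-I}\le3.5\eta/a$ and $\nbr Y^2\le2$, which gives $\nbr{H^*H-I}\le7\eta/a$. Next, $\Pi_b^AS^*=S^*\Pi$ and $\nbr{S^*\Pi}\le\sqrt b$. So $\nbr{\Pi^A_bY}\le\sqrt{b/a}\,\nbr{\Pi W}$, and \eqref{eq:PiW} gives the bound on $\Pi_b^AH$.

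\emph{Reconstruction.} Let $\Pi_W=W(W^*W)^{-1}W^*$. We pass from $H\Lambda H^*$ to $A$ in three steps. First, $Y\Lambda Y^*=S^*WW^*S$, so
\[
\nbr{H\Lambda H^*-S^*WW^*S}\le2\nbr Y\eta+\eta^2/a\le3.1\eta .
\]
Second, with $R_0=U^*R$ we have $I-(W^*W)^{-1}=\Lambda^{-1/2}R_0(I+\Lambda^{-1}R_0)^{-1}\Lambda^{-1/2}$. Hence
\[
\nbr{S^*(WW^*-\Pi_W)S}=\nbr{YR_0(I+\Lambda^{-1}R_0)^{-1}Y^*}\le8\eta/3 .
\]
Third, $U^*X(I-\Pi_W)=\Lambda^{1/2}W^*(I-\Pi_W)=0$, and $M\preceq4\eta$ on the orthogonal complement of $U$. Hence
\[
\nbr{S^*(I-\Pi_W)S}=\nbr{(I-\Pi_W)L(I-\Pi_W)}\le\eta+\nbr{X(I-\Pi_W)}^2\le\eta+\nbr{(I-UU^*)X}^2\le6\eta .
\]
The three errors sum to less than $12\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Level $j$ reads the entries with $a\le m_j$ and $t\le n_j$, and $m_jn_j=48\ell n$. The matrix $K_m$ has $m^2\le(48\ell/\eps)^2\le96\ell n$ entries, because $J\ge2$. This proves the claims about evaluations.

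The range of $X$ lies in $\Vcal$, and $XX^*$ and $X^*X$ have the same nonzero eigenvalues. Lemma~\ref{lem:factor} and two applications of Weyl's inequality give $|\lh_i-\lambda_i|\le23\eps$, which is (a). Parts (b) and (c) are Lemma~\ref{lem:vectors}. If no eigenvalue reaches $120\eps$, then (c) follows from (a).
\end{proof}

\section{Stochastic Update}\label{app:time}

All operators in this section act on $\Vcal$. Put $M'=M+30\eps$. Lemma~\ref{lem:factor} gives $M'\succeq XX^*+15\eps$ and $\nbr{M'}\le15$. Since $Su=X^*u-F^*u$ for $u\in\Vcal$, and $Q_jMQ_j=Q_jA_jQ_j$, we have
\begin{equation}\label{eq:Mprime}
\nbr{Su}^2\le2\inner u{M'u},\qquad \nbr{Q_jM'Q_j}\le33\mu_j,\qquad Q_j\preceq33\mu_jM'^{-1}.
\end{equation}
The last bound restates the second, because $\nbr{M'^{1/2}Q_jM'^{1/2}}=\nbr{Q_jM'Q_j}$.

\subsection{Basic operations}

A vector in the range of $P_j$ is stored by its coefficients on $\psi_1,\dots,\psi_{m_j}$. Its inner product with $\phi(x_t)$, for $t\le n_j$, costs $O(m_j)$.

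Given the numbers $\inner{\psi_a}f$ for $a\le m_j$, computing $P_jf$ means solving a system with matrix $K_{m_j}+I$. For a positive definite system, a step of randomized coordinate descent multiplies the expected squared error, in the energy norm, by at most one minus the ratio of the least eigenvalue to the trace~\cite{LL10}. Here that ratio is at least $1/(2m_j)$, a step costs $O(m_j)$, and the energy norm is the norm of $\Hcal$. So $P_jf$ and $Q_jf$ can be computed with root mean square error $\zeta$ in time $O(m_j^2\log(2+m_j\nbr f/\zeta))$.

It follows from \eqref{eq:ops} that a product with $M$ or $\widetilde A$ costs $\Otil(\eps^{-2})$ at any inverse polynomial accuracy. An inner product in $\Vcal$ has the same cost.

\subsection{Mini-batches}

By \eqref{eq:ops}, with $\phi_t=\phi(x_t)$,
\[
Q_jMu=\sum_{t\le n_j}\frac{\inner{\phi_t}{P_ju}}{n_j}\,Q_j\phi_t+\sum_{i>j}\sum_{t\le n_i}\frac{\inner{\phi_t}{Q_iu}}{n_i}\,Q_j\phi_t .
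\]
Define $M^{(j)}u$ by keeping each term independently with probability $q_j=1/(n\mu_j^2)\le1$ and dividing the sum by $q_j$. It is an unbiased estimate of $Q_jMu$. Since $1/(q_jn_i)=\mu_j^2/\mu_i$,
\begin{equation}\label{eq:var}
\EE\nbr{M^{(j)}u-Q_jMu}^2
\le\mu_j\inner{P_ju}{A_jP_ju}+\sum_{i>j}\frac{\mu_j^2}{\mu_i}\inner{Q_iu}{A_iQ_iu}
\le C\mu_j\big(\inner u{M'u}+\mu_j\nbr u^2\big).
\end{equation}
For the first term we used $A_j\preceq2A+\mu_j$, $\nbr{SP_ju}\le\nbr{Su}+\sqrt{\mu_j}\nbr u$ and \eqref{eq:Mprime}. For the second we used \eqref{eq:diag}.

Suppose the components $Q_iu$ are stored separately. The retained terms then cost $O(\sum_iq_jn_im_i)=\Otil(\mu_j^{-2})$ in expectation. A single application of $Q_j$ to their sum has the same cost.

\subsection{Shifted linear systems}

\begin{lemma}\label{lem:solver}
Let $\Gamma$ have rank at most $r$ and be given in factored form, with $0\preceq\Gamma\preceq M'$. Put $B=M'-\Gamma$. Let $0<g\le\eps$ and $\nbr B+g\le\theta\le16$. For a unit vector $y$ and $\zeta\in(0,1/2)$, one can compute $(\theta-B)^{-1}y$ to within $\zeta$, with probability at least $1-\zeta$, in expected time $r^{O(1)}g^{-2}\log^{O(1)}(1/(g\zeta\delta))$.
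\end{lemma}

\begin{proof}
We first solve systems with $Z=\theta-B+\Gamma=\theta-30\eps-M+2\Gamma$. We claim that
\begin{equation}\label{eq:Z}
I\preceq Z/g,\qquad M'\preceq\theta Z/g,\qquad \nbr{Q_jZQ_j}\le\theta+33\mu_j,\qquad (\theta/\mu_j)Q_j\preceq66Z/g .
\end{equation}
The first three follow from $Z\succeq g+\Gamma$, from $M'\preceq\theta+\Gamma$ with $\theta\ge g$, and from $Z\preceq\theta+M'$. For the fourth, note that
\[
\theta(\theta-B)^{-1}=I+B^{1/2}(\theta-B)^{-1}B^{1/2}\preceq I+B/g\preceq2M'/g .
\]
Thus $Z\succeq\theta-B\succeq(g\theta/2)M'^{-1}$, and \eqref{eq:Mprime} applies.

\emph{The update.} Let $p_j=\mu_j^2/2$ and $w_j=\kappa(\theta+\mu_j)/\mu_j$, where $\kappa=C_1(J+1)/g$ for a large constant $C_1$. Start at $u=0$. In each step choose level $j$ with probability $p_j$, doing nothing with the remaining probability, and set
\[
u\leftarrow u-\frac{d_j}{p_jw_j},\qquad
d_j=Q_j\big((\theta-30\eps)u+2\Gamma u-y\big)-M^{(j)}u .
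\]
Let $u^\star=Z^{-1}y$ and $e=u-u^\star$, so that $\EE d_j=Q_jZe$. Write $\nbr e_Z^2=\inner e{Ze}$ and $\nbr e_w^2=\sum_jw_j\nbr{Q_je}^2$. Given the current iterate, the next error $e^+$ satisfies
\[
\EE\nbr{e^+}_w^2=\nbr e_w^2-2\nbr e_Z^2+\sum_j\frac{\EE\nbr{d_j}^2}{p_jw_j}.
\]
By \eqref{eq:var}, \eqref{eq:Z} and $g\le\mu_j$,
\[
\EE\nbr{d_j}^2\le\nbr{Q_jZQ_j}\nbr e_Z^2+\frac{C\mu_j(\theta+\mu_j)}g\nbr u_Z^2
\le\frac{C\mu_j(\theta+\mu_j)}g\big(\nbr e_Z^2+\nbr{u^\star}_Z^2\big).
\]
Since $p_jw_j=\kappa\mu_j(\theta+\mu_j)/2$, a large enough $C_1$ gives
\begin{equation}\label{eq:rec}
\EE\nbr{e^+}_w^2\le\nbr e_w^2-\nbr e_Z^2+\tfrac1{100}\nbr{u^\star}_Z^2 .
\end{equation}
By \eqref{eq:Z}, the initial error satisfies $\nbr{u^\star}_w^2\le67\kappa(J+1)\nbr{u^\star}_Z^2/g$. Sum \eqref{eq:rec} over $t_0=\lceil6700\kappa(J+1)/g\rceil=O(J^2/g^2)$ steps. An iterate chosen uniformly among the first $t_0$ has $\EE\nbr e_Z^2\le\nbr{u^\star}_Z^2/50$.

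\emph{Cost.} Precompute the components $Q_jy$, the components of the factors of $\Gamma$, and the inner products of those factors with the $\psi_a$. Maintain the components $Q_ju$ and the inner products of $u$ with the factors. A step at level $j$ changes only $Q_ju$ and costs $\Otil(r\mu_j^{-2})$ in expectation. Averaging over $j$, a step costs $\Otil(r)$.

\emph{Inexact projections.} Compute each projection with root mean square error $\zeta'$. The stored components then drift from the true $Q_ju$ by $O(t_0\zeta')$ in root mean square. A step is an affine function of the stored components, with coefficients polynomial in $n$, $r$ and $1/g$. So each computed step differs from the exact step by a vector $\chi$ with $\EE\nbr\chi_w^2\le(nr/g)^{C}\zeta'^2(1+\EE\nbr e_w^2)$. The last factor accounts for the errors in the precomputed components of $\Gamma$. Use
\[
\nbr{e^++\chi}_w^2\le(1+1/t_0)\nbr{e^+}_w^2+(1+t_0)\nbr\chi_w^2
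\]
together with \eqref{eq:rec}, and take $\zeta'$ inverse polynomial. The final bound grows by a factor of at most $3$ and a negligible additive term, so $\EE\nbr e_Z^2\le\nbr{u^\star}_Z^2/10$. The iterates have polynomially bounded second moments. By Jensen's inequality, this precision therefore costs only a logarithmic factor in expectation.

\emph{High accuracy.} Recompute the residual $y-Zu$ with a full product, normalize it, and repeat. After $O(\log(1/(g\zeta)))$ rounds, Markov's inequality gives accuracy $\zeta$ with probability $1-\zeta$. Finally, write $\Gamma=VV^*$. The Woodbury identity reads
\[
(\theta-B)^{-1}=Z^{-1}+Z^{-1}V(I-V^*Z^{-1}V)^{-1}V^*Z^{-1}.
\]
The middle inverse equals $I+V^*(\theta-B)^{-1}V$ and has norm at most $C/g$. So $r+1$ solves with $Z$, each to accuracy $\zeta(g/r)^{C}$, suffice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

We may assume $r\le m$, returning $\lh_i=0$ for $i>m$. Put $g_0=\eps/r^2$. All accuracies and failure probabilities $\zeta$ below are a large fixed power of $\eps\delta$.

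\emph{One vector.} Let $B$ be as in Lemma~\ref{lem:solver}. We find a unit vector $u$ with
\begin{equation}\label{eq:top}
\big\|Bu-\nbr Bu\big\|\le g_0/2
\end{equation}
by the shift-and-invert method~\cite{Garber16}. Given a shift $\theta>\nbr B$, let $\Delta=\theta-\nbr B$. Run the power method on $(\theta-B)^{-1}$, starting from a standard Gaussian combination of the $\psi_a$. Their Gram matrix lies between $I$ and $(m+1)I$. So, except with probability $\zeta$, the start has inverse polynomial overlap with a fixed top eigenvector.

In an exact power step this overlap does not decrease. Relative to it, the component on eigenvalues of $B$ below $\nbr B-\Delta$ is at least halved. Solver errors much smaller than the overlap preserve both facts up to inverse polynomial terms. After $O(\log(1/\zeta))$ steps that component is at most $\zeta$, and the Rayleigh quotient yields a number $\widetilde\Delta\in[\Delta,3\Delta]$.

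Start with $\theta=16$. While $\widetilde\Delta>g_0/4$, decrease $\theta$ by $\widetilde\Delta/6$ and repeat. Each round multiplies $\Delta$ by a factor in $[1/2,5/6]$. So there are $O(\log(1/g_0))$ rounds, and $\Delta\ge g_0/24$ throughout. Hence Lemma~\ref{lem:solver} applies with $g=g_0/24$. In the last round $\Delta\le g_0/4$, so the power iterate satisfies \eqref{eq:top}.

\emph{Deflation.} Put $B_0=M'$. For $i=1,\dots,r$, apply the procedure above to $B_{i-1}$. Project its output off $u_1,\dots,u_{i-1}$ and normalize it to get $u_i$. Then set
\[
y_i=B_{i-1}u_i,\qquad \theta_i=\inner{u_i}{y_i},\qquad B_i=B_{i-1}-y_i\otimes y_i/\theta_i .
\]
These are Schur complements. With $U_i=(u_1,\dots,u_i)$,
\[
M'-B_i=M'U_i(U_i^*M'U_i)^{-1}U_i^*M' .
\]
Thus $0\preceq B_i\preceq M'$, the kernel of $B_i$ is the span of $U_i$, and Lemma~\ref{lem:solver} applies with $\Gamma=M'-B_i$. Because $M'\succeq15\eps$, this formula computes a factor of $\Gamma$ to any inverse polynomial accuracy. Shrinking the computed factor by an inverse polynomial amount keeps $\Gamma\preceq M'$. These errors are absorbed by the slack in \eqref{eq:top}.

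Since $M'-B_{i-1}$ has rank $i-1$, Weyl's inequality gives $\nbr{B_{i-1}}\ge\lambda_i(M')\ge15\eps$. By \eqref{eq:top}, the projection therefore removes a component of norm at most $1/30$. It follows that $\|B_{i-1}u_i-\nbr{B_{i-1}}u_i\|\le g_0$, and hence
\[
\theta_i\ge\lambda_i(M')-g_0,\qquad y_i=\theta_iu_i+s_i\ \text{ with }\nbr{s_i}\le g_0,\qquad \nbr{y_i}\le2\theta_i .
\]
The $u_i$ are orthonormal, so
\[
M'u_i-\theta_iu_i=s_i+\sum_{l<i}\frac{y_l}{\theta_l}\inner{s_l}{u_i}
\]
has norm at most $2rg_0$. With $\Theta=\mathrm{diag}(\theta_i)$ we get $\nbr{M'U_r-U_r\Theta}\le2r^{3/2}g_0\le2\eps$.

Now sort the pairs $(\theta_i,u_i)$ in decreasing order of $\theta_i$. The bound $\theta_i\ge\lambda_i(M')-g_0$ survives sorting. Interlacing for $U_r^*M'U_r$ gives $\theta_i\le\lambda_i(M')+2\eps$. Put $\lh_i=\max\{\theta_i-30\eps,0\}$, and define $g_i$ and $h_i$ by \eqref{eq:ops}. Then $|\lh_i-\lambda_i|\le25\eps$, and Lemma~\ref{lem:vectors} gives part (b). The algorithm makes $\Otil(r)$ calls to Lemma~\ref{lem:solver}, so its expected time is $r^{O(1)}\Otil(\eps^{-2})$. \qed

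\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A point is a pair $(c,s)$ of a cluster $c\in\{1,\dots,d\}$ and a bit $s$. Let $k(x,x')=1$ if $x=x'$ and $k(x,x')=0$ otherwise. The eigenvalues are then the probabilities of the $2d$ points.

Under both $\PP_0$ and $\PP_1$ the cluster is uniform. Under $\PP_0$ the bit is fair. Under $\PP_1$ it equals one with probability $1/2+\beta$ in cluster $1$, where $\beta=3d\eps\le1/4$, and it is fair in the other clusters. The top eigenvalues are $1/(2d)$ and $1/(2d)+3\eps$, both at most $1/d$. So the algorithm distinguishes $\PP_0$ from $\PP_1$ with probability $2/3$.

Diagonal queries are uninformative, and we discard them. Form an extended transcript that contains the algorithm's random seed and the following information. For each query, record whether the two samples lie in the same cluster, and call the query a hit if they do. \emph{Reveal} the pair $(c,s)$ of a sample as soon as it takes part in a hit or has taken part in at least $d/2$ queries. This transcript determines every answer that the algorithm receives.

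Consider a query that involves an unrevealed sample. That sample has taken part in fewer than $d/2$ queries, none of them hits. Given the transcript and the clusters of all other samples, its cluster is uniform on more than $d/2$ values. So the query is a hit with probability at most $2/d$. Hits therefore reveal at most $4q/d$ samples in expectation. The second rule reveals at most $2q/(d/2)=4q/d$ samples. Under $\PP_0$ the answers are invariant under renaming the clusters. Hence the expected number of revealed samples in cluster $1$ is at most $8q/d^2$.

The likelihood ratio of a transcript is the product of the likelihood ratios of its revealed bits. Under $\PP_0$, each bit is fair and independent of the past at the moment it is revealed. A bit from cluster $1$ contributes relative entropy $-\frac12\ln(1-4\beta^2)\le3\beta^2$, and the other bits contribute nothing. So the relative entropy of the transcript law under $\PP_0$ with respect to that under $\PP_1$ is at most
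\[
\frac{8q}{d^2}\cdot3\beta^2=216q\eps^2 .
\]
The two laws have total variation distance at least $1/3$. Pinsker's inequality gives $216q\eps^2\ge2/9$, so $q\ge1/(972\eps^2)$.
\end{proof}

\section{Two Views}\label{app:cca}

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
Let $\Hcal=\Hcal_1\oplus\Hcal_2$, $\phi=(\phi_1,\phi_2)$ and $P_j=P_j^{(1)}\oplus P_j^{(2)}$, with each view treated as in Section~\ref{sec:landmark}. Then $\nbr\phi\le1$. The proof of Lemma~\ref{lem:event}, with $\mu=\mu_j/8$ for the landmarks, bounds $\nbr{S_v(I-P_j^{(v)})}^2$ by $\mu_{j+1}/2$ in each view. So \eqref{eq:event} holds for the joint operators with probability at least $1-\delta$, and Lemma~\ref{lem:factor} applies.

Let $I_v$ be the projection on $\Hcal_v$. Put $X_v=I_vX$, $N_v=X_v^*X_v$ and $L_v=S_vS_v^*$. Since $I_v$ commutes with $Q_j$, we have $\nbr{SI_vQ_j}^2\le\mu_j$, and hence $\nbr{SI_vF}\le\sqrt2\eps$. The expansions in the proof of Lemma~\ref{lem:factor} now give
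\begin{equation}\label{eq:views}
\nbr{M_{vw}-X_vX_w^*}\le15\eps,\qquad \nbr{N_v-L_v}\le8\eps,\qquad \nbr{F^*X_v}\le6\eps .
\end{equation}

\emph{Singular values.} For compact $Y,Y'\succeq0$, let $\Psi_i(Y,Y')=\lambda_i(Y^{1/2}Y'Y^{1/2})$. This function is symmetric in its arguments. By Weyl's inequality it is $\nbr Y$-Lipschitz in $Y'$. We have $\sigma_i(A_{12})^2=\Psi_i(L_1,L_2)$ and $\sigma_i(X_1X_2^*)^2=\Psi_i(N_1,N_2)$, so \eqref{eq:views} proves the first claim.

\emph{Correlations.} Let $T_v=L_v(L_v+\gamma)^{-1}$ and $\widetilde T_v=N_v(N_v+\gamma)^{-1}$. Both have norm at most one, and the resolvent identity gives $\nbr{T_v-\widetilde T_v}\le8\eps/\gamma$. Let $\widetilde\rho_i$ be the correlations of the blocks $X_vX_w^*$. Then $\rho_i^2=\Psi_i(T_1,T_2)$ and $\widetilde\rho_i^{\,2}=\Psi_i(\widetilde T_1,\widetilde T_2)$, so these differ by at most $16\eps/\gamma$.

By \eqref{eq:views}, $M_{vv}+\gamma$ lies between $1-15\eps/\gamma$ and $1+15\eps/\gamma$ times $X_vX_v^*+\gamma$, and $15\eps/\gamma\le1/2$. Together with the bound on $M_{12}$, this gives $|\rh_i-\widetilde\rho_i|\le C\eps/\gamma$. Also $\rh_i\le1$, because $M+\gamma\succeq0$. The second claim follows.

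\emph{Variates.} The normalization gives $\nbr{u_v}^2\le2/\gamma$ and $\nbr{z_v}\le1$, where $z_v=X_v^*u_v$. By \eqref{eq:views}, the first estimated equation reads $\rh(X_1X_1^*+\gamma)u_1=X_1z_2+e$ with $\nbr e\le C\eps/\sqrt\gamma$. Equivalently,
\[
\rh\,u_1=X_1(N_1+\gamma)^{-1}z_2+(X_1X_1^*+\gamma)^{-1}e .
\]
Applying $F^*$ gives $\nbr{z_1-S_1u_1}=\nbr{F^*u_1}\le C\eps/(\gamma\rh)$. Also $\nbr{z_1}\ge\inner{z_1}{z_2}\ge\rh-C\eps/\gamma$, which proves the lower bound on $\nbr{S_1u_1}$.

Applying $X_1^*$ instead gives $\nbr{\rh z_1-T_1z_2}\le C\eps/\gamma$. The same holds with the views exchanged, so
\[
\nbr{(\rh^{\,2}-T_1T_2)z_1}\le C\eps/\gamma .
\]
Let $Y=T_1^{1/2}T_2T_1^{1/2}$ and $y=T_1^{1/2}T_2z_1$. Then $(\rh^{\,2}-Y)y=T_1^{1/2}T_2(\rh^{\,2}-T_1T_2)z_1$ has norm at most $C\eps/\gamma$. So $y$ is within $C\eps/(\gamma\Delta)$ of its projection $y'$ on the eigenvectors of $Y$ whose eigenvalues differ from $\rh^{\,2}$ by less than $\Delta$. Since $T_1T_2z_1=T_1^{1/2}y$, it follows that
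\[
\nbr{\rh^{\,2}z_1-T_1^{1/2}y'}\le C\eps/(\gamma\Delta).
\]

It remains to identify $T_1^{1/2}y'$. The map $T_1^{1/2}$ sends an eigenvector of $Y$ with eigenvalue $\rho^2>0$ to a function $z$ with $T_1T_2z=\rho^2z$. Put $f_2=(A_{22}+\gamma)^{-1}S_2^*z/\rho$ and $f_1=(A_{11}+\gamma)^{-1}A_{12}f_2/\rho$. Then $S_1f_1=z$, and $(f_1,f_2)$ solves \eqref{eq:cca} up to normalization. Hence $T_1^{1/2}y'$ lies in the required span of canonical variates. The second view is symmetric.
\end{proof}

\end{document}
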